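\documentclass[letterpaper,10pt,journal,final,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[noadjust,compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\T}{^\top}
\newcommand{\sr}{^\star}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\title{\LARGE\bf Holes in the Network and the Drifting Mode of the Wang-Elia Algorithm for Distributed Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wang-Elia algorithm is exponentially input-to-state stable relative to a line of optimal equilibria, along which small perturbations can push its state arbitrarily far. We ask which networks force such a mode on every smooth algorithm whose update rules depend only on $r$-hop neighborhoods. The answer is topological. On a bounded-degree family of networks closed under covers, the same stability can be attained with a bounded set of equilibria if and only if the cycles of length at most $2r+1$ span the cycle space of every member. If they do, an explicit first-order algorithm has a single equilibrium. On a member where they do not, every smooth algorithm with this stability has an unbounded manifold of equilibria, whatever its memory, and the one mode of the Wang-Elia algorithm is the minimum. It is undecidable which case holds for the covers of a given network. We also determine exactly how much memory removes the mode on a ring of known size.
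\end{abstract}

\section{Introduction}

\subsection{Problem Overview and Literature Review}
Let $G=(\cN,\cE)$ be a connected simple graph whose $N\ge2$ vertices are agents. Agent $i$ holds a private cost $f_i:\R\to\R$, and all agents must find the solution $\theta\sr$ of
\begin{equation}\label{e.problem}
\min_{\theta\in\R}\ \sum_{i\in\cN}f_i(\theta).
\end{equation}
With $K$ a weighted Laplacian and $\Phi(x):=(\nabla f_i(x_i))_{i\in\cN}$, the algorithm of Wang and Elia~\cite{WE} reads
\begin{equation}\label{e.WE}
x^+=(I-K)x-Kz-\gamma\Phi(x),\qquad z^+=z+Kx.
\end{equation}
Bin, Notarnicola and Parisini~\cite{BNP} proved that~\eqref{e.WE}, unlike the Gradient Tracking, is exponentially input-to-state stable (ISS) relative to its equilibria. These form a line, because the average of $z$ is arbitrary. That average accumulates perturbations, so a rounding bias can make the stored variables diverge while the estimates stay accurate. The discussion in~\cite[Sec.~III]{BNP} regards this otherwise idle mode as the price of distributing the integral action. We ask \emph{on which networks this price has to be paid}.

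The closest limitations we know of concern linear schemes of a prescribed structure. Freeman, Nelson and Lynch~\cite{FNL} characterize a class of Laplacian-based averaging protocols that need no initialization. Sundararajan, Van Scoy and Lessard~\cite{SVL} derive pole and zero conditions for Laplacian-based optimization methods. The self-healing methods of~\cite{RFL} exchange a single variable at the cost of a linearly growing state, and~\cite{VFL} keeps such a state bounded by placing it on a compact manifold. Barkai, Mirkin and Zelazo~\cite{BMZ} show that linear diffusive controllers cannot internally stabilize agents that share an unstable mode. Tegling et al.~\cite{TMSB} derive limits of distributed integral control on lattices by Fourier analysis. None of these works says which networks admit an exact algorithm without a neutral mode.

\subsection{Contribution}
Say that a network has a \emph{hole} if its cycle space is not spanned by the cycles that single agents can see. We prove that holes are exactly the obstruction (Theorem~\ref{t.main}). The negative half applies to nonlinear algorithms with any finite memory and no assumed structure (Theorem~\ref{t.hole}). The positive half is constructive (Theorem~\ref{t.flow}). We also extend the obstruction to merely continuous rules under an additional hypothesis (Theorem~\ref{t.cont}), and show that no computable test decides whether the mode can be avoided (Corollary~\ref{c.undec}).

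Several tools are borrowed. Lifting an algorithm to graph covers goes back to Angluin~\cite{Ang}, and covers that preserve triangles were used for graph exploration in~\cite{CGN}. Damping edge variables with a Hodge Laplacian appears in~\cite{ME}. Boudourides~\cite{Bou} couples this damping to node variables in a consensus model without costs, where the harmonic flow and the node average are conserved; this is the closest precursor of our construction. Without the damping, our iteration is a primal-dual splitting as in~\cite{CP,Con}, and we use its usual metric.

\subsection{Notation}
We write $|\cdot|$ for Euclidean and induced norms, $|\cdot|_\infty$ for the supremum norm, and $|s|_\cA$ for the distance of $s$ from $\cA$. For a signal $w$, we set $|w|_t:=\max_{k\le t}|w^k|$ and $|w|_{-1}:=0$. The vector of ones is $\one$, and $\cN_i$ is the set of neighbors of $i$.

A \emph{flow} $\psi$ assigns a number $\psi_{ij}=-\psi_{ji}$ to each edge; its norm counts each edge once. The incidence matrix $D$ is given by $(Dx)_{ij}=x_i-x_j$, so that $(D\T\psi)_i=\sum_{j\in\cN_i}\psi_{ij}$.

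An integer $r\ge1$ is fixed throughout. A simple cycle is \emph{short} if its length is at most $2r+1$. We orient each short cycle arbitrarily and let $C\psi$ list the sums of $\psi$ around them. Then $CD=0$, and the space of flows is the orthogonal sum
\begin{equation}\label{e.hodge}
\im D\oplus\im C\T\oplus\cH,\qquad \cH:=\ker D\T\cap\ker C.
\end{equation}
We set $\beta(G):=\dim\cH$ and let $\lambda_G$ be the least positive eigenvalue of $DD\T+C\T C$. The positive eigenvalues of $D\T D$ and $C\T C$ are at least $\lambda_G$. The graph \emph{has a hole} if $\beta(G)>0$, that is, if its short cycles do not span its real cycle space.

\section{Local Algorithms and Their Drift}

\subsection{Perturbed Local Algorithms}
A \emph{network} is a finite connected simple graph in which each agent numbers its incident edges and carries a label that includes its degree. The \emph{view} of $i$ is the subgraph induced by the set $B_i$ of agents within distance $r$ of $i$, rooted at $i$, with its labels and edge numbers. Because of the numbering, there is at most one isomorphism between two views.

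In a \emph{local algorithm}, agent $i$ has a state $s_i\in\R^{d_i}$, where $d_i$ is determined by its label. The first coordinate of $s_i$ is the estimate $x_i$. The update is
\begin{equation}\label{e.local}
s_i^+=F_i\big((s_j)_{j\in B_i},f_i\big)+w_i,
\end{equation}
where $w_i$ is a perturbation. Agents with isomorphic views use the same map $F_i$, in whichever network they are.

A \emph{cover} of $G$ is a network with a map onto $G$ that takes the view of each agent isomorphically onto the view of its image. Agents therefore cannot tell $G$ from its covers by their views. A family of networks is \emph{closed} if it contains all covers of its members. Every family defined by a condition on views is closed.

\subsection{Standing Assumptions}
The costs are those of~\cite{BNP}.

\begin{assumption}\label{a.lip}
Each $f_i$ is differentiable, with $\ell$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a.conv}
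The mean cost $N^{-1}\sum_i f_i$ is $\sigma$-strongly convex for some $\sigma>0$.
\end{assumption}

The negative results use only the \emph{test costs} $f_i(\theta)=(\theta-u_i)^2/2$, $u\in\R^N$, for which $\theta\sr$ is the mean of $u$. For these costs we write~\eqref{e.local} as $s^+=F(s,u)+w$. The algorithm is \emph{smooth} if $F$ is $C^1$ in $(s,u)$, and \emph{continuous} if $F$ is continuous. The way in which the costs are accessed is otherwise unrestricted. An \emph{equilibrium} is a fixed point for $w=0$, and it is \emph{optimal} if $x=\one\theta\sr$.

\begin{definition}\label{d.exact}
An algorithm is \emph{robustly exact} on $G$, for given costs, if its set $\cA$ of equilibria is nonempty, all equilibria are optimal, every unperturbed solution is bounded, and there are $\alpha,\rho>0$ and $\mu\in(0,1)$ such that all solutions satisfy
\begin{equation}\label{e.iss}
|s^t|_\cA\le\alpha\mu^t|s^0|_\cA+\rho|w|_{t-1},\qquad t\ge0.
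\end{equation}
It is \emph{drift-free} if, in addition, $\cA$ is bounded. When no costs are specified, these properties are required for every choice of test costs.
\end{definition}

Estimate~\eqref{e.iss} has the form proved for~\eqref{e.WE} in~\cite[Thm.~1]{BNP}. Its constants may depend arbitrarily on the network and on the costs. In a drift-free algorithm, bounded perturbations keep the entire state bounded.

\subsection{Shape of the Optimal Steady-State Locus}
Estimate~\eqref{e.iss} strongly restricts $\cA$. The next lemma adapts to fixed-point iterations an argument known for the minimizers of Polyak-{\L}ojasiewicz functions~\cite{RB,CRB}.

\begin{lemma}\label{l.locus}
Let a smooth algorithm be robustly exact on $G$ for a fixed $u$. Then either $\cA$ is a single point, at which $I-\partial_sF$ is invertible, or $\cA$ is a contractible unbounded $C^1$ manifold of dimension at least one.
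\end{lemma}

\begin{IEEEproof}
We omit $u$ and set $g(s):=F(s)-s$. The constant perturbation $w=-g(s)$ holds the state at $s$. Letting $t\to\infty$ in~\eqref{e.iss} gives
\begin{equation}\label{e.eb}
|s|_\cA\le\rho|g(s)|\qquad\text{for all }s.
\end{equation}

Fix $a\in\cA$, and let $\Pi$ be the orthogonal projector onto $\im g'(a)$. Near $a$, the set $W:=\{s\mid\Pi g(s)=0\}$ is a $C^1$ manifold of dimension $\dim\ker g'(a)$, and $\cA\subset W$. Choose $\delta>0$ such that $|(I-\Pi)g'|\le1/(2\rho)$ within distance $2\delta$ of $a$. Let $s\in W$ satisfy $|s-a|<\delta$, and let $a'\in\cA$ be nearest to $s$. Then $|a'-a|<2\delta$, so~\eqref{e.eb} yields
\[
|g(s)|=|(I-\Pi)(g(s)-g(a'))|\le\frac{|s|_\cA}{2\rho}\le\frac{|g(s)|}{2}.
\]
Hence $s\in\cA$. Thus, near $a$, the set $\cA=W$ is a manifold without boundary of dimension $\dim\ker g'(a)$.

Next, $g$ is Lipschitz on bounded sets and vanishes on $\cA$. Unperturbed solutions are bounded, so by~\eqref{e.iss} their increments $g(s^t)$ decay geometrically. Each therefore converges to a point $\pi(s^0)\in\cA$. We show that $\pi$ is continuous.

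Let $L$ be a Lipschitz constant of $g$ within distance $2$ of $a\in\cA$, and set $c:=1+L\alpha/(1-\mu)$. If $|s^0-a|\le1/c$, induction on $t$ gives
\[
|s^t-a|\le|s^0-a|+L\sum_{k<t}|s^k|_\cA\le c|s^0-a|\le1.
\]
Hence $|\pi(s^0)-a|\le c|s^0-a|$. If $\pi(\bar s)=a$, the identity $\pi=\pi\circ F^t$ then gives, for large $t$,
\[
\limsup_{s\to\bar s}|\pi(s)-a|\le c|F^t(\bar s)-a|,
\]
and the right side tends to zero with $t$.

So $\cA$ is a retract of the state space, and is contractible. In particular it is connected and has constant dimension. If this dimension is zero, the first alternative holds. If it is positive, the closed set $\cA$ cannot be bounded, since a compact manifold without boundary has nonzero top homology modulo~$2$.
\end{IEEEproof}

\subsection{A Flow Algorithm}
Let all degrees be at most $\Delta$. Agent $i$ stores $x_i$ and one number $\varphi_{ij}$ for each $j\in\cN_i$, all initialized arbitrarily. With $\psi_{ij}:=(\varphi_{ij}-\varphi_{ji})/2$, the unperturbed update is
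\begin{equation}\label{e.flow}
\begin{aligned}
x_i^+&=x_i-\kappa\sum_{j\in\cN_i}\big(\psi_{ij}+2\kappa(x_i-x_j)\big)-\gamma\nabla f_i(x_i),\\
\varphi_{ij}^+&=\psi_{ij}+\kappa(x_i-x_j)-\varepsilon(C\T C\psi)_{ij}.
\end{aligned}
\end{equation}
The last term adds up the circulations of $\psi$ around the short cycles through the edge, traversed from $i$ to $j$. These cycles lie in the view of $i$, so~\eqref{e.flow} is a smooth local algorithm. We take positive gains with
\begin{equation}\label{e.gains}
\kappa\le\frac1{4\sqrt{2\Delta}},\quad
\varepsilon\le\frac1{(2r+1)\Delta^{2r-1}},\quad
\gamma\le\frac1{2\ell}.
\end{equation}

\subsection{Main Results and Discussion}

\begin{theorem}\label{t.main}
For a closed family $\cG$ of networks with degrees at most $\Delta$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some smooth local algorithm is drift-free on every member of $\cG$.
\item[(b)] No member of $\cG$ has a hole.
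\item[(c)] On every member of $\cG$, and for all convex costs satisfying Assumptions~\ref{a.lip} and~\ref{a.conv}, algorithm~\eqref{e.flow} with gains~\eqref{e.gains} is robustly exact and has a single equilibrium.
\end{enumerate}
\end{theorem}

Theorem~\ref{t.main} follows from the next two results. To a network $G$ with a hole, Section~\ref{s.covers} associates an integer $m\ge1$, covers $G_q$ with $qN$ agents for $q\ge2$, and an infinite analogue~$G_\infty$.

\begin{theorem}\label{t.hole}
Let $G$ have a hole. Consider a smooth local algorithm, and let $n:=\sum_{i\in\cN}d_i$ be its state dimension on~$G$.
\begin{enumerate}
\item[(i)] Suppose that it is robustly exact on $G$, and that its equilibria on every $G_q$ are optimal for all test costs. Then, for every $u$, its equilibria on $G$ form a contractible unbounded manifold of dimension at least one. Moreover, from any equilibrium, an arbitrarily small perturbation tending to zero can make the state unbounded.
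\item[(ii)] If it is drift-free on $G_q$, then $q\le2m(n-1)+1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t.flow}
Let Assumptions~\ref{a.lip} and~\ref{a.conv} and conditions~\eqref{e.gains} hold. Suppose that every $f_i$ is convex, or that $\gamma\le\gamma\sr$, with $\gamma\sr$ given in~\eqref{e.gstar}. Then~\eqref{e.flow} is robustly exact on $G$, and its equilibria form an affine space of dimension $\beta(G)$. The constants in~\eqref{e.iss} depend only on the gains, $\ell$, $\sigma$, and a lower bound on $\lambda_G$.
\end{theorem}

Trees and triangulated discs or spheres have no holes for $r=1$, and rectangular grids have none for $r=2$. Filling their short cycles gives a simply connected complex, so they also have no proper covers. Section~\ref{s.garland} describes a closed family without holes that does contain proper covers. In contrast, every ring with $N\ge2r+2$ has a hole.

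Part~(ii) of Theorem~\ref{t.hole} involves only one network. It applies even if the algorithm is designed for $G_q$ with full knowledge of that graph. Tuning the gains to the network, as in~\cite{BNP}, therefore does not suffice: the memory per agent must grow linearly with $q$. A unique leader would make the equilibrium of~\eqref{e.WE} unique by holding its own $z_i$ at zero. This does not conflict with the theorem, because a cover duplicates the leader.

Checking one network for holes is a rank computation. Checking all of its covers is impossible.

\begin{corollary}\label{c.undec}
Let $r=1$. It is undecidable, given a network $G$, whether some smooth local algorithm is drift-free on all covers of $G$.
\end{corollary}

Saturations and dead zones are not smooth. For such rules the obstruction persists if exactness and boundedness are also required on one infinite network, for identical costs only. No convergence rate is needed, and the attractor need not consist of equilibria.

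\begin{theorem}\label{t.cont}
Let $G$ have a hole, and let a continuous local algorithm satisfy the following conditions.
\begin{enumerate}
\item[(a)] On each finite $G_q$, with $u=0$, some compact set attracts the unperturbed solutions, uniformly over bounded sets of initial states.
\item[(b)] There is $R>0$ such that, for all $c\in[-1,1]$, every bounded equilibrium on $G_\infty$ with $u=\one c$ satisfies $x=\one c$ and $|s|_\infty\le R$.
\end{enumerate}
Then, for all large $q$, there are test costs on $G_q$ with $\theta\sr=0$ and $|u|_\infty=1$, and a corresponding equilibrium, such that $|x-u|_\infty\to0$ as $q\to\infty$.
\end{theorem}

At these equilibria each agent nearly minimizes its own cost, so the algorithm does not solve~\eqref{e.problem}. We do not know whether exactness on all $G_q$ is incompatible with~(a) alone. Discontinuous and time-varying rules are outside the scope of our negative results.

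\section{Connections with the Wang-Elia Algorithm and the Gradient Tracking}

The condition $\one\T\Phi(\one\theta)=0$ holds exactly when $\Phi(\one\theta)$ is the divergence $D\T\psi$ of a flow. The three algorithms store this certificate in different forms.

The Gradient Tracking, in the coordinates used in~\cite{BNP}, stores a multiple of the divergence. It does not check that the stored vector is a divergence, and so it needs an initialization. The Wang-Elia algorithm stores a potential $z$ that generates the flow. The potential is ambiguous by an element of $\ker D$, which is a line on every network. Algorithm~\eqref{e.flow} stores the flow itself, which is ambiguous by an element of $\ker D\T$. This space is often much larger, but its part $\im C\T$ is visible to the agents and can be damped without changing the divergence. Only $\cH$ remains.

On networks with holes, the Wang-Elia algorithm attains the lower bound of Theorem~\ref{t.hole}(i). Indeed, take test costs, $\gamma\in(0,1]$, and $K=kD\T D$ with $0<k<1/(2\Delta)$. Each nonzero eigenvalue $\lambda$ of $K$ lies in $(0,1)$ and contributes to~\eqref{e.WE} a block with characteristic polynomial
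\[
p(\zeta)=\zeta^2-(2-\lambda-\gamma)\zeta+1-\lambda-\gamma+\lambda^2.
\]
Since $p(\pm1)>0$ and $|p(0)|<1$, its roots lie in the open unit disk. The consensus direction contributes the eigenvalues $1-\gamma$ and $1$. Thus one choice of gains is robustly exact on all networks with degrees at most $\Delta$, with a line of equilibria.

Consequently, among smooth local algorithms that are robustly exact on a closed bounded-degree family, the least worst-case dimension of $\cA$ is one if some member has a hole, and zero otherwise.

\section{Stability Analysis}
We first unroll a hole into a sequence of covers and prove Theorem~\ref{t.hole}. We then treat algorithm~\eqref{e.flow}, continuous rules, and undecidability.

\subsection{The Cyclic Covers}\label{s.covers}
Let $\beta(G)>0$. Since $C$ is an integer matrix, there is an integer flow $\omega\in\ker C\setminus\im D$. After subtracting $Dy$ for an integer vector $y$, we may assume that $\omega$ vanishes on a spanning tree. After a division, we may assume that its entries have greatest common divisor one.

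The network $G_q$ has agents $(i,a)\in\cN\times\Z/q\Z$. For each edge $ij$ of $G$, it joins $(i,a)$ to $(j,a+\omega_{ij})$. Labels and edge numbers are inherited from $G$. The spanning tree connects each \emph{sheet} $\cN\times\{a\}$, and the $\omega_{ij}$ generate $\Z$, so $G_q$ is connected. Replacing $\Z/q\Z$ by $\Z$ defines $G_\infty$.

To see that $G_q$ is a cover, take a breadth-first tree in the view of $i$. For $j\in B_i$, let $m_{ij}$ be the sum of $\omega$ along the tree path from $i$ to $j$. Every other edge of the view closes a short cycle with the tree. Since $C\omega=0$, we get
\[
\omega_{jk}=m_{ik}-m_{ij}\quad\text{for every edge $jk$ in the view of $i$}.
\]
Every walk of length at most $r$ from $(i,a)$ therefore ends at some $(j,a+m_{ij})$, and $j\mapsto(j,a+m_{ij})$ is an isomorphism of views. We set $m:=\max|m_{ij}|$.

Copying a state and the costs of $G$ onto every sheet is called \emph{lifting}. A state is an equilibrium if and only if its lift is.

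\subsection{Proof of Theorem~\ref{t.hole}}
Let $\bar s$ be an equilibrium on $G$ for the input $\bar u$. At $(\bar s,\bar u)$, let $J_{ij}:=\partial F_i/\partial s_j$, and let $b\in\R^n$ stack the vectors $\partial F_i/\partial u_i$. Define the $n\times n$ Laurent polynomial matrix
\[
M(\zeta):=I-\big[\zeta^{m_{ij}}J_{ij}\big]_{i,j\in\cN},
\]
with zero blocks in the bracket for $j\notin B_i$.

Let $J_q$ be the Jacobian $\partial_sF$ on $G_q$ at the lift of $(\bar s,\bar u)$. If $\zeta^q=1$, then $I-J_q$ maps the vector with sheets $(\zeta^av)_a$ to $(\zeta^aM(\zeta)v)_a$. Such vectors span the complexified state space. Hence $I-J_q$ is invertible if and only if $M(\zeta)$ is invertible at all $q$th roots of unity.

\begin{lemma}\label{l.roots}
If $I-J_q$ is invertible, and all equilibria on $G_q$ are optimal for all test costs, then $q\le2m(n-1)+1$.
\end{lemma}

\begin{IEEEproof}
The implicit function theorem gives a $C^1$ branch of equilibria on $G_q$, defined for all inputs $u$ near the lift of $\bar u$. Along it, every estimate equals the mean of $u$.

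Extend the derivative of the branch complex-linearly, and apply it to the input direction $\delta u_{(i,a)}=\zeta^a$, where $\zeta^q=1$. The resulting state direction has sheets $\zeta^aM(\zeta)^{-1}b$. The mean of $\delta u$ is one if $\zeta=1$ and zero otherwise. With $e_1$ selecting the estimate of one agent of $G$, we obtain
\[
e_1\T M(\zeta)^{-1}b=
\begin{cases}1,&\zeta=1,\\ 0,&\zeta^q=1,\ \zeta\ne1.\end{cases}
\]
The Laurent polynomial $e_1\T\adj M(\zeta)\,b$ is thus nonzero at $1$ and has $q-1$ distinct nonzero roots. Its exponents lie in $[-m(n-1),m(n-1)]$. Therefore $q-1\le2m(n-1)$.
\end{IEEEproof}

For part~(ii), take $u=0$. By Lemma~\ref{l.locus}, there is a single equilibrium on $G_q$, and $I-\partial_sF$ is invertible there. The shift $(i,a)\mapsto(i,a+1)$ commutes with the dynamics, so it fixes this equilibrium. The equilibrium is therefore a lift, and Lemma~\ref{l.roots} applies.

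For part~(i), suppose that the first alternative of Lemma~\ref{l.locus} holds on $G$. Then $\det M(1)\ne0$, so $\det M$ has finitely many roots. For distinct primes $q$, the sets of $q$th roots of unity meet only in $1$. Hence $I-J_q$ is invertible for all large primes $q$, contradicting Lemma~\ref{l.roots}. So the second alternative holds.

In particular, $\cA$ is path-connected and unbounded. From any of its points we can choose an unbounded sequence $s^t\in\cA$ whose steps are as small as we wish and tend to zero. This sequence is the solution for $w^t=s^{t+1}-s^t$.\hfill\IEEEQED

\subsection{Proofs of Theorems~\ref{t.flow} and~\ref{t.main}}
We have $|D|^2\le2\Delta$. Each row of $C$ has at most $2r+1$ nonzero entries, and each column has at most $\sum_{j=1}^{2r-1}(\Delta-1)^j\le\Delta^{2r-1}$. These entries are $\pm1$, so~\eqref{e.gains} implies
\begin{equation}\label{e.norms}
\kappa|D|\le1/4,\qquad\varepsilon|C|^2\le1,\qquad\gamma\ell\le1/2.
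\end{equation}

\emph{The error system.}
Let $w=0$ for now. The symmetric part $\chi_{ij}:=(\varphi_{ij}+\varphi_{ji})/2$ vanishes after one step and does not enter~\eqref{e.flow}. The component of $\psi$ in $\cH$ is constant and affects no other component. Since $\one\T\Phi(\one\theta\sr)=0$, there is $\psi\sr\in\im D$ with $\kappa D\T\psi\sr=-\gamma\Phi(\one\theta\sr)$.

Let $\xi:=x-\one\theta\sr$, let $\eta$ be the projection of $\psi-\psi\sr$ onto $\cH^\perp$, and put
\[
\widetilde\Phi(\xi):=\Phi(\one\theta\sr+\xi)-\Phi(\one\theta\sr).
\]
With $g:=\gamma\widetilde\Phi(\xi)$ and $h:=\varepsilon C\T C\eta$, we obtain
\begin{equation}\label{e.error}
\begin{aligned}
\xi^+&=\xi-\kappa D\T\eta-2\kappa^2D\T D\xi-g,\\
\eta^+&=\eta+\kappa D\xi-h.
\end{aligned}
\end{equation}

\emph{The Lyapunov function.}
Set $e:=(\xi,\eta)$, $\delta:=e^+-e$, and
\[
V:=e\T Pe,\qquad P:=\begin{bmatrix}I&\kappa D\T\\ \kappa D&I\end{bmatrix}.
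\]
By~\eqref{e.norms}, $\frac34I\le P\le\frac54I$. Since $D\T h=0$, equations~\eqref{e.error} give
\[
P\delta=\big(-\kappa D\T\eta^+-g,\ \kappa D\xi^+-h\big).
\]
The terms in $\kappa$ cancel in $(e^+)\T P\delta$. Hence
\begin{align*}
V^+-V&=2(e^+)\T P\delta-\delta\T P\delta\\
&=-2\xi\T g-2\eta\T h-2\delta\T(g,h)-\delta\T P\delta\\
&\le-2(\xi\T g-|g|^2)-2(\eta\T h-|h|^2)-|\delta|^2/4,
\end{align*}
where we used $2ab\le a^2/2+2b^2$. By~\eqref{e.norms}, $\eta\T h\ge|h|^2$. Moreover, $D\xi$ and $h$ are orthogonal, so
\begin{equation}\label{e.orth}
|\delta|^2\ge\kappa^2|D\xi|^2+|h|^2.
\end{equation}
With $Q(\xi):=2(\xi\T g-|g|^2)+\kappa^2|D\xi|^2/8$, we conclude that
\begin{equation}\label{e.dV}
V^+-V\le-Q(\xi)-|\delta|^2/8.
\end{equation}

\emph{The estimate error.}
Split $\xi$ into its component along $\one$, of norm $a$, and its orthogonal component, of norm $b$. Assumptions~\ref{a.lip} and~\ref{a.conv} give
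\[
\xi\T\widetilde\Phi(\xi)\ge\sigma a^2-\ell ab-\ell b(a+b).
\]
Using $2\ell ab\le\sigma a^2/2+2\ell^2b^2/\sigma$ and $b^2\le|D\xi|^2/\lambda_G$, we get
\begin{equation}\label{e.rsc}
\xi\T\widetilde\Phi(\xi)\ge\frac\sigma2|\xi|^2-c_1|D\xi|^2,
\end{equation}
where $c_1:=(\sigma/2+\ell+2\ell^2/\sigma)/\lambda_G$. Define
\begin{equation}\label{e.gstar}
\gamma\sr:=\min\big\{\sigma/(4\ell^2),\ \kappa^2/(16c_1)\big\}.
\end{equation}
If $\gamma\le\gamma\sr$, then~\eqref{e.rsc} and $|g|\le\gamma\ell|\xi|$ give $Q(\xi)\ge\gamma\sigma|\xi|^2/2$.

If instead every $f_i$ is convex, then $|g|^2\le\gamma\ell\,\xi\T g\le\xi\T g/2$. With $\gamma':=\min\{\gamma,\gamma\sr\}$, it follows that
\[
2(\xi\T g-|g|^2)\ge\xi\T g\ge\gamma'\xi\T\widetilde\Phi(\xi),
\]
and~\eqref{e.rsc} applies again. In both cases,
\begin{equation}\label{e.Q}
Q(\xi)\ge\gamma'\sigma|\xi|^2/2.
\end{equation}

\emph{The flow error.}
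From~\eqref{e.norms}, \eqref{e.error} and~\eqref{e.orth}, we have $\kappa|D\T\eta|\le|\delta|+|\xi|$ and $\varepsilon|C\T C\eta|\le|\delta|$. Since $\eta\perp\cH$, decomposition~\eqref{e.hodge} yields
\[
|\eta|\le\frac{|D\T\eta|}{\sqrt{\lambda_G}}+\frac{|C\T C\eta|}{\lambda_G}
\le\frac{|\delta|+|\xi|}{\kappa\sqrt{\lambda_G}}+\frac{|\delta|}{\varepsilon\lambda_G}.
\]
Thus $V$ is at most a constant times $|\xi|^2+|\delta|^2$. Together with~\eqref{e.dV} and~\eqref{e.Q}, this gives $V^+\le\mu^2V$ for some $\mu\in(0,1)$ with the stated dependence.

It follows that unperturbed solutions are bounded, and that the set of equilibria is
\[
\cA=\{x=\one\theta\sr,\ \chi=0,\ \psi\in\psi\sr+\cH\}.
\]
It has dimension $\beta(G)$, and $|s|_\cA^2=|\xi|^2+2|\eta|^2+2|\chi|^2$.

\emph{Perturbations.}
Since $\sqrt V$ is a norm of $e$, adding a perturbation $w$ to $(x,\varphi)$ gives
\[
\sqrt{V^+}\le\mu\sqrt V+2|w|,\qquad|\chi^+|\le|w|.
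\]
Iterating proves~\eqref{e.iss}, and hence Theorem~\ref{t.flow}.

In Theorem~\ref{t.main}, (b) implies (c) by Theorem~\ref{t.flow}, and (c) implies (a) on taking $\ell=1$. If some $G\in\cG$ has a hole, then every $G_q$ belongs to $\cG$, and Theorem~\ref{t.hole}(ii) excludes~(a).\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{t.cont}}
We use the mod $p$ theorem~\cite{ZK,Ste} in the following form. Let $F$ be a continuous self-map of a Euclidean space, $p$ a prime, and $U$ a bounded open set containing all fixed points of $F^p$. Then the Brouwer degrees of $I-F$ and $I-F^p$ on $U$ are congruent modulo $p$.

On $G_q$ with $u=0$, let $U$ be an open ball containing the compact set in~(a). This set contains all periodic points. For a large prime $p$, the iterate $F^p$ maps the closure of $U$ into $U$, so $I-F^p$ has degree one on $U$. Thus $I-F(\cdot,0)$ has nonzero degree on $U$. Each equilibrium extends periodically to $G_\infty$, so it satisfies $|s|_\infty\le R$ by~(b). By excision, the degree is also nonzero on the box $\Omega_q:=\{|s|_\infty<R+1\}$.

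Now let $u^q_{(i,a)}:=\cos(2\pi a/q)$, which has mean zero. Along any sequence $q\to\infty$, consider numbers $\tau_q\in[0,1]$, equilibria in the closure of $\Omega_q$ for the inputs $\tau_qu^q$, and sheets $a_q$. Extend each equilibrium periodically to $G_\infty$, and shift it so that sheet $a_q$ becomes sheet $0$.

Along a subsequence, the states converge coordinatewise. The inputs converge coordinatewise to a constant $c\in[-1,1]$, since they change by at most $2\pi/q$ from one sheet to the next. Each $F_i$ is continuous and involves finitely many coordinates. The limit is therefore a bounded equilibrium for $u=\one c$. By~(b), it satisfies $|s|_\infty\le R$ and $x=\one c$.

First, choose $a_q$ where $|s|_\infty$ is attained. The limit argument shows that, for large $q$, no equilibrium lies on the boundary of $\Omega_q$ for any $\tau\in[0,1]$. Homotopy invariance of the degree then gives an equilibrium in $\Omega_q$ for the input $u^q$. Second, for these equilibria, choose $a_q$ where $|x-u^q|_\infty$ is attained. The same argument shows that $|x-u^q|_\infty\to0$.\hfill\IEEEQED

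\subsection{Proof of Corollary~\ref{c.undec}}
Bridson and Wilton~\cite[Thm.~A]{BW} proved that no algorithm decides whether a finitely presented group $\Gamma$ has a nontrivial finite quotient. We reduce this problem to ours. Fundamental groups were used in a similar way for asynchronous tasks in~\cite{GK}.

For a network $G$, let $X(G)$ be the complex obtained by filling its triangles. For $r=1$, the covers of $G$ are exactly the graphs of the finite connected covering spaces of $X(G)$, with inherited labels and edge numbers. They correspond to the finite-index subgroups of $\pi_1(X(G))$. Moreover, $\beta$ is the first Betti number of the filled complex. A cover thus has a hole if and only if its subgroup maps onto $\Z$.

From a presentation of $\Gamma$, construct a finite connected simplicial $2$-complex whose fundamental group is the free product $\Gamma*\Gamma$. Let $G$ be the graph of its barycentric subdivision, with degrees as labels and any edge numbering. Then $X(G)$ is that subdivision.

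If $\Gamma$ has no nontrivial finite quotient, neither has $\Gamma*\Gamma$. The latter then has no proper finite-index subgroup and does not map onto $\Z$. So no cover of $G$ has a hole.

If $\Gamma$ maps onto a nontrivial finite group $\Lambda$, then $\Gamma*\Gamma$ maps onto $\Lambda*\Lambda$. The kernel of $\Lambda*\Lambda\to\Lambda\times\Lambda$ has finite index and is free of rank $(|\Lambda|-1)^2\ge1$. Its preimage in $\Gamma*\Gamma$ has finite index and maps onto $\Z$. So some cover of $G$ has a hole.

The covers of $G$ form a closed family of bounded degree. By Theorem~\ref{t.main}, a smooth local algorithm that is drift-free on all of them exists exactly in the first case.\hfill\IEEEQED

\section{Illustrative Examples}

\subsection{The Exact Cost of a Hole on a Ring}
Consider a ring of known size $N\ge2r+2$, with equal labels and a rotation-invariant edge numbering. We claim that a smooth drift-free local algorithm with $d$ states per agent exists if and only if
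\begin{equation}\label{e.ring}
d\ge1+\Big\lceil\frac{N-1}{2r}\Big\rceil.
\end{equation}

For necessity, repeat the proof of Theorem~\ref{t.hole}(ii), with each agent as a sheet. The matrix becomes $M(\zeta)=I-\sum_{|k|\le r}\zeta^kJ_k$, where $J_k:=\partial F_i/\partial s_{i+k}$ has size $d\times d$. Counting roots gives $N-1\le2r(d-1)$.

For sufficiency, we use the standard factorization behind finite-time consensus~\cite{HJOV}. The Laplacian $D\T D$ has $\lfloor N/2\rfloor$ distinct nonzero eigenvalues $\lambda$, and the product of the matrices $I-D\T D/\lambda$ is $\one\one\T/N$. Under~\eqref{e.ring}, we can group these factors into $W_1,\dots,W_{d-1}$, each a product of at most $r$ of them. The local algorithm
\begin{gather*}
y_1^+=x-\gamma\Phi(x),\qquad x^+=W_{d-1}y_{d-1},\\
y_{k+1}^+=W_ky_k\quad(1\le k\le d-2)
\end{gather*}
satisfies $x^{t+d}=\one\one\T(x^t-\gamma\Phi(x^t))/N$. For test costs and $\gamma\in(0,1]$, it is an exponentially stable affine system with an optimal equilibrium, and is thus drift-free.

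For $N=100$ and $r=1$, a smooth drift-free algorithm needs $51$ states per agent. If one edge is deleted, algorithm~\eqref{e.flow} is drift-free with at most three.

\subsection{Networks with Size-Independent Constants}\label{s.garland}
Let $r=1$. Consider all $\Delta$-regular networks in which the neighbors of each agent induce a $\tau$-regular graph whose second-smallest Laplacian eigenvalue is at least a fixed $\lambda>\tau/2$. This family is closed. Garland's argument~\cite{Gar} shows that it has no holes, as follows.

For any flow $\psi$ and any agent $i$, the eigenvalue bound gives
\[
\sum_{jk}(\psi_{ij}-\psi_{ik})^2\ge
\lambda\Big(\sum_{j\in\cN_i}\psi_{ij}^2-\frac{(D\T\psi)_i^2}{\Delta}\Big),
\]
where $jk$ ranges over the edges within $\cN_i$. Sum over $i$. A triangle carrying the consecutive values $a,b,c$ contributes
\[
(a+b)^2+(b+c)^2+(c+a)^2=(a+b+c)^2+a^2+b^2+c^2
\]
to the left side, which therefore totals $|C\psi|^2+\tau|\psi|^2$. Hence
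\[
|C\psi|^2+\frac\lambda\Delta|D\T\psi|^2\ge(2\lambda-\tau)|\psi|^2.
\]
So $\beta(G)=0$, and $\lambda_G$ is bounded below over the family. By Theorem~\ref{t.flow}, for fixed $\ell$ and $\sigma$, algorithm~\eqref{e.flow} is ISS relative to a single point, with gains and constants independent of $N$.

For $\Delta=14$, $\tau=3$ and $\lambda=3-\sqrt2$, the family contains infinite towers of covers. Examples are the finite quotients, of large injectivity radius, of the building of $\mathrm{PGL}_3(\mathbb F_2(\!(t)\!))$; see~\cite{LSV}. In them, each neighborhood is the Heawood graph. Such covers rule out deterministic leader election~\cite{Ang}, yet the drift is removed.

\section{Conclusions}
For smooth local algorithms with the stability property of~\cite{BNP}, a neutral mode is unavoidable on a closed bounded-degree family exactly when some member has a hole. In that case the Wang-Elia algorithm has the fewest such modes. Otherwise, storing flows and damping their short circulations gives exponential ISS of the full state. Whether Theorem~\ref{t.cont} has a counterpart that refers only to finite networks is left open.

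\end{document}
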